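# The Correlation Length Exponent of the Monomer-Dimer Model on the Cubic Lattice in Three and More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The monomer-dimer model gives a matching $M$ the weight $\lambda^{|M|}$. Its correlations decay exponentially, and for large $\lambda$ the best known bound on the correlation length $\xi(\lambda)$ on $\mathbf Z^d$ has order $\lambda^{1/2}$. The conjectured order is $\lambda^{1/4}$. We prove that for every $d\ge3$
$$c\lambda^{1/4}\le\xi(\lambda)\le\lambda^{1/4+o(1)}\qquad(\lambda\to\infty).$$
The upper bound applies to the maximal correlation between two half-spaces in the infinite-volume measure, and hence to all observables. The main step is to show that a long path of disagreement cannot shield itself from the monomers around it.

*Mathematics Subject Classification:* 60K35, 82B20, 82B27, 05C70.
*Key words and phrases:* Monomer-dimer model, correlation length, path of disagreement, transfer matrix, critical exponent.

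## 1 Introduction

The monomer-dimer model is a basic model of Statistical Physics (see Heilmann and Lieb [11]) and a standard test case for random sampling. It has no phase transition at any finite activity, so its only possible critical point is the close-packed limit. This paper determines the exponent with which the correlation length diverges in that limit, on $\mathbf Z^d$ with $d\ge3$.

Let $H$ be a finite bipartite graph. Put $\chi_v=1$ on its black vertices and $\chi_v=-1$ on its white vertices. The edges of a matching are called *dimers*, and the uncovered vertices *monomers*. We write $m_v$ for the indicator that $v$ is a monomer. Given vertex weights $y_v$, the weight of a matching is the product of $y_v$ over its monomers. For a vertex set $S$, let $Z(S)$ be the total weight of the matchings of $H\setminus S$, and put
$$Z=Z(\emptyset),\qquad\langle S\rangle=Z(S)/Z.$$
We write $\langle u,v\rangle$ for $\langle\{u,v\}\rangle$, with the convention $\langle u,u\rangle=0$. For $u\notin S$,
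$$Z(S)=y_uZ(S\cup u)+\sum_{v\sim u,\ v\notin S}Z(S\cup u\cup v).\tag{1.1}$$
The model with activity $\lambda$ is obtained by giving all vertices the weight
$$z=\lambda^{-1/2}.$$

On $\mathbf Z^d$ we write $|v|$ for the maximum norm, and we colour the origin $o$ white. Van den Berg [2] proved that for each $\lambda$ there is a unique Gibbs measure $\mu_\lambda$. His argument also gives exponential decay of correlations for fixed $\lambda$, uniformly over graphs of bounded degree. Define the *correlation length* by
$$\frac1{\xi(\lambda)}=\liminf_{|v|\to\infty}\frac{-\log|\mathrm{Cov}_{\mu_\lambda}(m_o,m_v)|}{|v|}.\tag{1.2}$$

Van den Berg and Brouwer [3] showed that a path of disagreement between two matchings has mean length $O(\lambda)$. They used this to build a near-linear-time sampler from blocks of side proportional to $\lambda$, and they asked for an improvement of the underlying spatial estimate. Near-linear sampling at fixed $\lambda$ is now known much more generally [5, 16]. The spatial estimate has been improved to $\xi=O(\lambda^{1/2})$ by Bayati et al. [1] and, by another method, by Quitmann [19]. That order is exact on $\mathbf Z$, so no argument valid on all subgraphs of the lattice can do better. By analogy with spin waves in a weak magnetic field one expects the order $z^{-1/2}=\lambda^{1/4}$. The corresponding upper bound is posed as an open problem in [19, Remark 2.2].

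In Section 3 we prove that $1/4$ is the correct exponent for all $d\ge3$ (Theorem 3.3). A factor $\lambda^{o(1)}$ remains in the upper bound. Apart from [2], textbook analysis and two numerical values for simple random walk, the paper is self-contained.

Throughout, $d\ge3$. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line.

## 2 Preliminaries

We first collect some identities for paths of disagreement. We then use the transfer matrix to estimate the two-point function and the flux of a matching, and we end with a finite-size criterion.

All tori $\Gamma$ have even sides $L_1,\dots,L_d\ge4$. An *$L$-torus* is a torus all of whose sides belong to $\{L,2L\}$.

### 2.1 Paths of disagreement

Let $M,M'$ be independent samples of the model. Their symmetric difference consists of disjoint paths and cycles *of disagreement*. Define
$$G(u,v)=-\chi_u\chi_v\big(\langle u,v\rangle-\langle u\rangle\langle v\rangle\big).$$
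The next lemma goes back to [11].

**Lemma 2.1.** *Let the weights be positive. For $u\ne v$, the number $2y_uy_vG(u,v)$ is the probability that $u$ and $v$ are the two ends of a path of disagreement. In particular $G\ge0$, and this remains true with positive edge weights. Moreover*
$$\sum_vy_vG(u,v)=\langle u\rangle.\tag{2.1}$$

*Proof.* Given the superposition of $M$ and $M'$, each path can be shared between them in two equally likely ways, independently of the other components. The variable $m_u-m'_u$ vanishes unless $u$ is the end of a path. At the two ends of one path its values have product $-\chi_u\chi_v$. The first claim follows from $\mathrm{Cov}(m_u,m_v)=\frac12E(m_u-m_u')(m_v-m_v')$. After multiplication by $y_u$, (2.1) reads $P(m_u=m_u'=1)+\frac12P(m_u\neq m_u')=P(m_u=1)$. □

Define the *potential* of $H$ by
$$V(b)=\log\langle b\rangle\quad(b\text{ black}),\qquad V(w)=\max_{b\sim w}V(b)\quad(w\text{ white}).$$
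An isolated white vertex has potential $-\infty$. The proof of the next lemma uses the switching argument of Kenyon, Randall and Sinclair [12].

**Lemma 2.2.** *For positive weights, every black $b$, every white $w$ and every set $S$,*
$$\langle w\rangle\le e^{-V(w)},\qquad\langle b,w\rangle\le2e^{V(b)-V(w)},\tag{2.2}$$
$$\langle S\rangle\le(2|S|)^{|S|}\exp\sum_{v\in S}\chi_vV(v).\tag{2.3}$$

*Proof.* Let $b'\sim w$. Lemma 2.1 gives $\langle b'\rangle\langle w\rangle\le\langle b',w\rangle\le1$, which is the first bound.

For $b'\ne b$, superpose a matching of $H\setminus\{b,w\}$ and a matching of $H\setminus b'$, and exchange them along the path starting at $b'$ (which may have no edges). By parity this path cannot reach $w$. It ends at $b$ or at a monomer, so
$$\langle b,w\rangle\langle b'\rangle\le\langle b',w\rangle\langle b\rangle+\langle b,b',w\rangle\le2\langle b\rangle.$$
For $b'=b$ the resulting inequality is trivial. This proves (2.2).

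The same exchange, between matchings of $H\setminus S$ and of $H$ along the path from $u\in S$, gives
$$\langle S\rangle\le\langle u\rangle\langle S\setminus u\rangle+\sum_{v\in S:\ \chi_v\ne\chi_u}\langle u,v\rangle\langle S\setminus\{u,v\}\rangle.$$
Now (2.3) follows by induction on $|S|$. □

Next let $f\ge0$ be supported on black vertices. A subscript $tf$ indicates the weights $z+tf(v)$, where $t\in\mathbf C$. We put $(f,Gf)=\sum_{u,v} f(u)G(u,v)f(v)$, with $G$ evaluated at $t=0$.

**Lemma 2.3.**

*(a) If $\eta=\pi-|\arg t|>0$, then $Z_{tf}\ne0$ and $|\langle S\rangle_{tf}|\le(\pi/(\eta z))^{|S|}$.*

*(b) For $t\ge0$ we have $0\le\chi_u(\langle u\rangle_0-\langle u\rangle_{tf})\le t\sum_bf(b)G(b,u)$.*

*(c) For all complex $t$,*
$$|Z_{tf}/Z_0|\le\exp\Big(\mathrm{Re}\,t\sum_bf(b)\langle b\rangle_0+\tfrac12|t|^2(f,Gf)\Big).$$
*For $t\ge0$ the quadratic term may be omitted.*

*Proof.* Assume $\mathrm{Im}\,t\ge0$, and let $\mathcal C$ be the convex cone $\{0\le\arg\le\pi-\eta\}$. By (1.1) and induction on the size of the graph, $Z/Z(u)$ belongs to $z+\mathcal C$ for black $u$, and its conjugate does so for white $u$. The distance from $0$ to $z+\mathcal C$ is at least $\eta z/\pi$. Removing the vertices of $S$ one at a time gives (a).

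It also follows that $-\chi_u\langle u\rangle_{tf}$ is a real rational function of $t$, with negative poles, whose imaginary part is nonnegative in the upper half-plane. Its partial fraction expansion shows that it is nondecreasing and concave on $[0,\infty)$. Its derivative at $0$ is $\sum_bf(b)G(b,u)$, which proves (b).

Finally, $Z_{tf}/Z_0=\prod_j(1+a_jt)$ with $a_j\ge0$. Differentiating the logarithm gives $\sum a_j=\sum f(b)\langle b\rangle_0$ and $\sum a_j^2=(f,Gf)$. For (c), use $|1+x|\le\exp(\mathrm{Re}\,x+|x|^2/2)$, and $1+x\le e^x$ for real $x$. □

On a torus, let $\theta$ be the reflection $v_1\mapsto-v_1$, and let $R=\{v:0<v_1<L_1/2\}$. The following identity describes the paths of disagreement between a matching and its own mirror image. Such paths underlie the algorithm of Krauth and Moessner [13]. The identity is a counterpart of the reflection inequality of Messager and Miracle-Solé [15].

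**Lemma 2.4.** *Let $\theta S=S$ and $u\in R\setminus S$. For arbitrary complex weights,*
$$\chi_u\big(Z(S\cup\theta u)-Z(S\cup u)\big)=\sum_P\chi_v(y_v-y_{\theta v})\,Z(S\cup P\cup\theta P).\tag{2.4}$$
*Here $P$ runs over the self-avoiding paths in $R\setminus S$ that start at $u$, and $v$ is the last vertex of $P$.*

*Proof.* Apply (1.1) to the first partition function at $u$ and to the second at $\theta u$. The neighbours fixed by $\theta$ cancel. With $S'=S\cup u\cup\theta u$, what remains is
$$\chi_u(y_u-y_{\theta u})Z(S')+\sum_{v\sim u,\ v\in R\setminus S'}\chi_v\big(Z(S'\cup\theta v)-Z(S'\cup v)\big).$$
Iterate. □

### 2.2 The transfer matrix and the infrared bound

In this subsection all vertices of the torus $\Gamma$ have weight $z$. Put
$$\sigma=\langle o\rangle,\qquad g(n)=\sum_{v:\,v_1=n}G(o,v).$$

We use Lieb's transfer matrix [14]. It acts on the space whose orthonormal basis consists of the subsets $S$ of the layer $\{v_1=0\}$. Let $\alpha_x$ send $S$ to $S\cup x$ if $x\notin S$, and to $0$ otherwise. These operators commute and have square zero. Let $\Pi$ send $S$ to its complement, and put
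$$T=\Pi\exp\Big(z\sum_x\alpha_x+\sum_{\{x,x'\}:\,x\sim x'}\alpha_x\alpha_{x'}\Big).$$
The entry $T(S,S')$ is zero unless $S\cap S'=\emptyset$. In that case it is the partition function of the layer with $S\cup S'$ removed. Thus $Z=\mathrm{tr}\,T^{L_1}$, and removing $x$ from a layer replaces the corresponding factor $T$ by $T\alpha_x$. The matrix $T$ is symmetric and invertible, and
$$T\alpha_x=\alpha_x^*T.\tag{2.5}$$
Its eigenvalues are denoted by $\tau_j$, with $\tau_0=\|T\|$.

For a real unit vector $f$ on the layer put $A=\sum_x f(x)\alpha_x$. By (2.5), $TA$ is symmetric. Let $b_{ij}$ be its entries in an orthonormal eigenbasis of $T$. For $0\le n\le L_1$,
$$\sum_{x,x'}f(x)f(x')\langle(0,x),(n,x')\rangle=\frac{\mathrm{tr}(T^{L_1-n}AT^nA)}Z=\frac1Z\sum_{i,j}b_{ij}^2\,\tau_i^{L_1-1-n}\tau_j^{n-1}.\tag{2.6}$$

**Lemma 2.5.** *We have $\langle S\rangle\le1$ for all $S$. The sequence $g(1),g(3),\dots,g(L_1-1)$ is log-convex. If $n\geq1$ is odd and $n\le n'\le L_1-n$, then $g(n')\le g(n)$.*

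*Proof.* The first claim is Hölder's inequality for traces, since $\|\alpha_x\|\le1$ and $L_1$ is even. If $f$ is proportional to $\chi$, then (2.6) equals $(-1)^{n+1}g(n)$. Replacing each $\tau_j$ by $|\tau_j|$ gives a log-convex majorant of $g$ which is symmetric about $L_1/2$ and equals $g$ at odd $n$. □

Infrared bounds and long-range order for this model were established by Salmhofer and Seiler [20] and by Taggi [21]. The sharpened bound (2.7), which is needed when $d=3$, appears for $z=0$ on cubic three-dimensional tori in the revised version of [21, Section 5.2]. We need $z>0$ and unequal sides, so we give the proof.

**Proposition 2.6.** *For all small $z$, on every $L$-torus with $L\ge z^{-1/2}$:*

*(a) $c\le\sigma\le1$.*

*(b) If $f\ge0$ on $\Gamma$, $\sum f=1$ and $r\ge1$, then*
$$(f,Gf)\le C\big(r^{2-d}+r^2\max f+(z|\Gamma|)^{-1}\big).$$

*(c) $z\sum_{|v|>cz^{-1/2}}G(o,v)\ge\sigma/2$.*

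*Proof.* Let $\mathcal S(k)=\sum_v\langle o,v\rangle e^{ik\cdot v}$. Let $p_i$ be the probability that a given edge in direction $i$ is a dimer, and put $\zeta_i=1-2p_i\in(0,1]$.

Write $k=(k_1,k_\perp)$ and take $f(x)$ proportional to $\cos(k_\perp\cdot x)$ in (2.6). Summing the geometric series in $n$ and symmetrizing in $i,j$ gives
$$\mathcal S(k)=\psi(2\cos k_1)+a\,1_{\{k_1=0\}}-a'\,1_{\{k_1=\pi\}}.$$
Here $a,a'\ge0$ come from the terms with $\tau_i=\tau_j$ and $\tau_i=-\tau_j$ respectively, and
$$\psi(x)=\sum_{|\tau_i|\ne|\tau_j|}\frac{\nu_{ij}}{\tau_i/\tau_j+\tau_j/\tau_i-x},\qquad\nu_{ij}=\frac{b_{ij}^2}{2Z}(\tau_i^{L_1}-\tau_j^{L_1})(\tau_j^{-2}-\tau_i^{-2})\ge0.$$
The total mass is $\sum\nu_{ij}=Z^{-1}\mathrm{tr}\big(T^{L_1}(A^*A-AA^*)\big)=\zeta_1$. The function $\psi$ has no pole in $[-2,2]$, and $\psi'\ge\psi^2/\zeta_1$ there by Cauchy-Schwarz. Hence $\mathcal S(k)>0$ implies $\mathcal S(0,k_\perp)>0$ and
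$$\frac1{\mathcal S(k)}\ge\frac1{\mathcal S(0,k_\perp)}+\frac{a_1}{\zeta_1},\qquad\text{where }a_i=2-2\cos k_i.$$
Repeat this in each coordinate. Negative values of $\mathcal S$ are treated in the same way, moving towards $\boldsymbol\pi=(\pi,\dots,\pi)$. For $k\ne0$ we obtain
$$\max\{\mathcal S(k),-\mathcal S(k+\boldsymbol\pi)\}\le\frac1{\sum_ia_i/\zeta_i}\le\frac{\sum_i\zeta_ia_i}{(\sum_ia_i)^2}.\tag{2.7}$$

(a) Put $\phi(k)=d^{-1}\sum_i\cos k_i$. By (1.1) and Fourier inversion,
$$\frac{1-z\sigma}{2d}=\frac1{|\Gamma|}\sum_k\mathcal S(k)\phi(k).$$
By Lemma 2.1 the Fourier transform of $G$ satisfies $|\hat G|\le1/z$. So the modes $0$ and $\boldsymbol\pi$ contribute $\sigma^2+O(z^{1/2})$ to the right side. Bound the other modes by (2.7), according to the sign of $\phi$. The resulting Riemann sums converge, and $\sum\zeta_i=d-1+z\sigma$. By symmetry of the limiting integrals,
$$2d\sigma^2\ge1-\frac{d-1}d\,I_d-o(1),\qquad I_d=\int_{[-\pi,\pi]^d}\frac{|\phi|}{1-|\phi|}\,\frac{dk}{(2\pi)^d}.$$
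Expanding in powers of $|\phi|$ gives $I_d\le(2d)^{-1/2}+2r_d$, where $r_d$ is the expected number of returns of simple random walk. Now $r_3<0.52$, and $r_d\le r_4<0.24$ for $d\ge4$ (see [9, Section 5.9]). So $I_3<3/2$, and $I_d<1$ for $d\ge4$.

(b) For $k\ne0,\boldsymbol\pi$, (2.7) gives $\hat G(k)=-\mathcal S(k+\boldsymbol\pi)\le C|k|^{-2}$. Use $|\hat f|\le1$ for $|k|\le1/r$ and for the two exceptional modes, and Parseval's identity for the rest.

(c) Apply (b) with $f$ uniform on $\{|v|\le r\}$. Since $G\ge0$, we get $z\sum_{|v|\le r}G(o,v)\le C(zr^2+r^d/|\Gamma|)$. This is at most $\sigma/2$ for $r=cz^{-1/2}$. Now use (2.1). □

### 2.3 The flux of a matching

The *flux* $\Phi(M)$ is the sum, over the dimers of $M$, of the unit vector from the black end to the white end. On the cubic torus of even side $s$ put
$$\Xi_s(y,h)=\sum_My^{\#\text{monomers}}e^{h\cdot\Phi(M)},\qquad D_s(h)=\Xi_s(0,h).$$
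Part (b) of the next lemma is a quantitative form of strict concavity of the dimer entropy at zero flux. Strict concavity for $d=3$ is due to Chandgotia, Sheffield and Wolfram [4].

**Lemma 2.7.**

*(a) $\Xi_s(y,h)\le e^{ys^d}D_s(h)$ for $y\ge0$.*

*(b) $D_s(\beta e_i)\le e^{C\beta^2s^d}D_s(0)$ for $|\beta|\le1$.*

*(c) For every $h\ne0$, $\ \liminf_{s\to\infty}s^{-d}\log\big(D_s(h)/D_s(0)\big)>0$.*

*Proof.* (a) The even translations and the map $v\mapsto e_1-v$ preserve the edge weights, so $\langle v\rangle$ does not depend on $v$. Some edge $bw$ has weight at least $1$. For this edge, $\langle v\rangle^2\le\langle b,w\rangle\le1$ by Lemma 2.1. Hence $\partial_y\log\Xi_s\le s^d$.

(b) Take $i=2$, and let $T$ be the transfer matrix at $z=0$. Put $t=\tanh\beta$ and $J=\sum_x\chi_x\alpha_x\alpha_{x+e_2}$. Since $e^{\pm\beta}=(1\pm t)\cosh\beta$,
$$D_s(\beta e_2)\le(\cosh\beta)^{s^d}\,\mathrm{tr}\,(Te^{-tJ}Te^{tJ})^{s/2}.$$
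By (2.5) the trace equals $\mathrm{tr}\,(T^2K_t)^{s/2}$, where $K_t=e^{tJ}e^{-tJ^*}$. By Hölder's inequality it is at most $\|K_t\|^{s/2}D_s(0)$. Moreover
$$\frac{d}{dt}K_t=(J-e^{tJ}J^*e^{-tJ})K_t.$$
The terms of $J$ commute with one another, and each term of $J^*$ commutes with all but three of them. So the bracket differs from the skew-symmetric matrix $J-J^*$ by at most $C|t|s^{d-1}$ in norm. Therefore $\|K_t\|\le\exp(Ct^2s^{d-1})$.

(c) Let $x_P$ be the sum of the steps of a path or cycle of disagreement $P$. Since $\Xi_s$ is even in $h$,
$$\frac{\Xi_s(y,h)^2}{\Xi_s(y,0)^2}=E\,e^{h\cdot(\Phi(M)-\Phi(M'))}=E\prod_P\cosh(h\cdot x_P).$$
Fix a small $y$ and let $s$ be large. By Lemma 2.1 and Proposition 2.6, the expected number of paths with $|x_P|>cy^{-1/2}$ is at least $cys^d$. By cubic symmetry, a fraction at least $1/(2d)$ of this expectation comes from paths with $|h\cdot x_P|>c|h|y^{-1/2}$. Jensen's inequality and (a) give
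$$s^{-d}\log\frac{D_s(h)}{D_s(0)}\ge cy\log\cosh\big(c|h|y^{-1/2}\big)-y.$$
This is positive when $y$ is small enough. □

Now let $\Delta$ be a cube with $s^d$ vertices, $s$ even. For a set $A$ of boundary vertices of $\Delta$, let $\mathrm{pm}(A)$ be the number of perfect matchings of $\Delta\setminus A$. If there is such a matching, then $\sum_{v\in A}\chi_v=0$, and its flux equals
$$\Phi_A:=\sum_{v\in A}\chi_v\,v.$$
Cutting the torus of side $s$ open shows that for each $h$ there is a set $A$ with
$$\mathrm{pm}(A)\,e^{h\cdot\Phi_A}\ge e^{-C(1+|h|)s^{d-1}}D_s(h).\tag{2.8}$$
Conversely, suppose all vertex weights are at most $1/s$. Regarding the vertices of $A$ as monomers and using Lemma 2.7(a), we get for every $A$
$$\sum_{M\text{ matching of }\Delta\setminus A}\mathrm{weight}(M)\,e^{h\cdot\Phi(M)}\le s^{Cs^{d-1}}D_s(h).\tag{2.9}$$

Suppose $\Delta$ lies in a larger graph, and $B$ is a set of disjoint edges leaving $\Delta$. Write $B_{\rm in}$ and $B_{\rm out}$ for their inner and outer ends. Let $Z^{\rm out}(B)$ be the partition function with $\Delta\cup B_{\rm out}$ removed. Then
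$$Z^{\rm out}(B)\,\mathrm{pm}(A)\le Z(B_{\rm out}\cup A).\tag{2.10}$$

Given a constant $\kappa\ge1$, put from now on
$$N=\log(1/z),\qquad r=\lceil\kappa N\rceil,\qquad\Lambda=\{v:|v|\le r\}.$$
Call a matching *regular* if both of the following hold:

- It has at most $N^{3/2}$ monomers in $\Lambda$.
- In each cube $\Delta\subset\Lambda$ of even side $s\ge N^{3/4}$, the dimers inside $\Delta$ have flux of norm at most $N^{-1/10}s^d$.

**Lemma 2.8.** *Fix $\kappa$. On an $L$-torus with $L\ge z^{-1/2}$, suppose $z\le y_v\le N^{-3/2}$ and $\sum_v(y_v-z)\le\kappa N$. For small $z$, the matching is regular with probability at least $1-\exp(-cN^{3/2})$.*

*Proof.* Expanding in the variables $y_v-z$ and using Lemma 2.5 gives $\langle S\rangle\le e^{\kappa N}$ for all $S$. Therefore
$$E\prod_{v\in\Lambda}(1+m_v)=\sum_{S\subset\Lambda}\langle S\rangle\prod_{v\in S}y_v\le e^{2\kappa N+1},$$
and Markov's inequality controls the number of monomers.

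For a cube $\Delta$, (2.8) with $h=0$ and (2.10) give $Z^{\rm out}(B)/Z\le e^{\kappa N+Cs^{d-1}}/D_s(0)$. Multiply by (2.9), sum over $B$, and use Lemma 2.7(b). Each component $\Phi_i$ of the flux inside $\Delta$ then satisfies
$$E\,e^{\beta\Phi_i}\le\exp\big(\kappa N+Cs^{d-1}\log s+C\beta^2s^d\big).$$
Taking $\beta=\pm cN^{-1/10}$ gives $P(|\Phi_i|>N^{-1/10}s^d)\le e^{-N^2}$. Finally, sum over $i$ and $\Delta$. □

### 2.4 A finite-size criterion

The doubling argument below is taken from OpenAI's work on the planar $O(4)$ model [17]. An extension to higher dimensions is given by Grover [10]. The identity (2.11) comes from Csikvári's comparison of a bipartite graph with its double covers [7].

**Proposition 2.9.** *There is $c_0=c_0(d)>0$ with the following property. Let $z\le1$, and suppose that $|\Gamma|z^{-2}g(L_1/2)\le c_0$ on every $L_0$-torus. Then for $L=2^kL_0$ with $k\ge1$, the transfer matrix of every $L$-torus satisfies*
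$$\sum_{j\ge1}|\tau_j/\tau_0|^{L/2}\le e^{-L/(2L_0)}.$$

*Proof.* Let $\Gamma^i$ be $\Gamma$ with its $i$th side doubled, and put $\delta_i(\Gamma)=2\log Z_\Gamma-\log Z_{\Gamma^i}$. Project a matching of $\Gamma^i$ to $\Gamma$. A double edge has one lift and a path has two. A cycle has two lifts or none, according as its winding number in direction $i$ is even or odd. Hence
$$e^{-\delta_i(\Gamma)}=P(\text{no cycle of disagreement has odd winding in direction }i).\tag{2.11}$$

A cycle winding in direction $1$ contains an arc between vertices $u,v$ with $v_1-u_1=L_1/2$. Delete the two dimers next to this arc. This multiplies the weight by $z^4$ and makes the arc a path of disagreement. Given $u$ and $v$, there are at most $C$ preimages. By Lemma 2.1, such a cycle exists with probability at most $C|\Gamma|z^{-2}g(L_1/2)$. Let $\delta(L)$ be the maximum of $\delta_i$ over all directions and all $L$-tori. We have shown that $\delta(L_0)\le Cc_0$.

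Put $x=\sum_{j\ge1}(\tau_j/\tau_0)^{L_i}$, using the transfer matrix in direction $i$. Doubling $L_i$ replaces $x$ by some $x'\le\min(x,x^2)$, and $e^{\delta_i}=(1+x)^2/(1+x')$. So $\log(1+x)\le\delta_i\le2x$. For $\delta_i(\Gamma)\le1/8$ it follows that
$$x\le2\delta_i(\Gamma),\qquad\delta_i(\Gamma^i)\le8\delta_i(\Gamma)^2\le\delta_i(\Gamma).\tag{2.12}$$
Doubling two different sides in either order gives
$$\delta_i(\Gamma^j)=2\delta_i(\Gamma)+\delta_j(\Gamma^i)-2\delta_j(\Gamma)\le2\delta_i(\Gamma)+\delta_j(\Gamma^i).\tag{2.13}$$

Suppose $3^d\delta(L)\le1/8$. We claim that $\delta_i\le3^m\delta(L)$ for every torus with sides in $\{L,2L,4L\}$ of which $m$ equal $4L$. Use induction on $m$; the case $m=0$ is the definition.

- If $L_i=4L$, halve that side and apply (2.12).
- If $L_i=L$, halve a side $L_j=4L$ and apply (2.13).
- If $L_i=2L$, reduce to the case $L_i=L$ by (2.12).

One more application of (2.12) gives $\delta(2L)\le C_1\delta(L)^2$, with $C_1=8\cdot9^d$. For $c_0$ small enough, $C_1\delta(2^kL_0)\le\exp(-2^k)$ for all $k\geq0$. The proposition follows from the claim at scale $L/2$ and the first inequality in (2.12). □

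## 3 The correlation length on the $d$-dimensional lattice

### 3.1 Description and motivation of the method

A path of disagreement has about $1/z$ edges. If it behaved like a random walk, its diameter would be about $z^{-1/2}$. Knowing this for typical paths would not bound $\xi$, because the rate in (1.2) could be set by very rare paths that run almost straight. We need an estimate that covers rare paths as well.

Consider the paths of Lemma 2.4 that start at distance at least $n$ from the mirror $\{v_1=0\}$. The weight of those that reach the mirror at $o$ is a *current*. By conservation of flux it equals $z^2$ times a double sum of $g$. The weight of those that stop just short of the mirror is a *gradient*, which telescopes to about $zg(n)$. If the current is at most $z^{-\varepsilon}$ times the gradient, then roughly
$$\sum_{j\ge n}\sum_{i\ge j}g(i)\le z^{-1-\varepsilon}g(n),$$
and $g$ decays on the scale $z^{-(1+\varepsilon)/2}$.

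To stop a path, we match one of its vertices to a neighbour outside it. This is cheap unless every such neighbour has very low potential, in which case we may call the path *insulated*. We exclude this in two steps.

1. We add a weak field on the black vertices of a box of side $O(\log(1/z))$. For all but a negligible set of paths, this forces the potential to be high somewhere in the box. Lemma 2.3 lets us remove the field afterwards by analytic interpolation.
2. We show that the potential cannot then be very low along the path. A slope in the potential would make it profitable to tilt the matching, and regular matchings are not tilted.

We begin with the second step.

### 3.2 A path cannot be insulated

Let $\bar P$ be a self-avoiding path through $o$ in an $L$-torus $\Gamma$ with $L\ge z^{-1/2}$. Suppose it has an odd number of vertices and both its ends lie outside $\Lambda$. Give $H=\Gamma\setminus\bar P$ weights $y_w=z$ at white vertices and $z\le y_b\le1$ at black vertices. Let $M$ be a random matching of $H$, completed by fixed dimers along $\bar P$ that cover all of $\bar P$ except one end.

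**Proposition 3.1.** *Fix $\kappa\ge1$ and $0<\varepsilon<1/2$, and let $z$ be small enough. Suppose that*

*(i) $M$ is regular with probability at least $1-N^{-d}$;*

*(ii) $\langle b\rangle_H\ge1/r$ for some black $b\in H$ with $|b|\le r/2$.*

*Then some white $w\in\bar P$ with $|w|<r$ has a neighbour $b\in H$ with $\langle b\rangle_H\ge z^\varepsilon$.*

*Proof.* Suppose there is a sequence of counterexamples with $N\to\infty$. Let $V$ be the potential of $H$. Define $X_v$ by truncating $V(v)$ to $[-\varepsilon N,0]$ for $v\in H$, and put $X_v=-\varepsilon N$ on $\bar P$.

For an edge $e=bw$ of $\Gamma$ with $|w|<r$, put
$$\gamma_e=X_w-X_b,\qquad p_e=P(e\in M),\qquad j_e=p_e-\frac1{2d}.$$
Then
$$\gamma_e\ge0,\qquad p_e\le2e^{-\gamma_e}.\tag{3.1}$$
For edges of $H$ this follows from the definition of $V$ and from (2.2). If $w\in\bar P$, then $\gamma_e=0$, because the conclusion of the proposition fails. If only $b$ lies on $\bar P$, then $X_b$ is minimal and $p_e=0$.

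Let $\rho_v=P(m_v=1)$, so that $\sum_{e\ni v}j_e=-\rho_v$. By (i), $\sum_{v\in\Lambda}\rho_v=O(N^{3/2})$. Since $\rho_v=y_v\langle v\rangle_H$ on $H$, (2.2) gives, inside $\Lambda$,
$$\rho_b\le e^{X_b}\ \text{ if }X_b<0,\qquad\rho_w\le z^{1-\varepsilon}\ \text{ if }X_w>-\varepsilon N.\tag{3.2}$$

Let $\Omega=(-\kappa,\kappa)^d$ and $U_N(x)=X_{\lfloor Nx\rfloor}/N$. Divide $\Lambda$ into cubes of even side about $N^{3/4}$. In each cube the vectors $w-b$ sum to zero over the edges. Hence (i) implies, for every continuous vector field $F$ with compact support in $\Omega$,
$$\sum_{e=bw}j_e\,F(b/N)\cdot(w-b)=o(N^d).\tag{3.3}$$

*Step 1: a Lipschitz limit.* Let $\varphi\ge0$ be smooth with compact support in $\Omega$, and write $\varphi_v=\varphi(v/N)$. We have
$$\sum_ej_e(\varphi_wX_w-\varphi_bX_b)=\sum_v\chi_v\varphi_vX_v\rho_v=O(N^{5/2}).$$
Therefore
$$\frac1{2d}\sum_e\varphi_w\gamma_e=\sum_e\varphi_wp_e\gamma_e+\sum_ej_eX_b(\varphi_w-\varphi_b)+o(N^d).\tag{3.4}$$
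By (3.1), $p_e\gamma_e\le1$. The second sum on the right is $O(N^d)$. Since $\gamma_e=|X_w-X_b|$, the functions $U_N$ have locally bounded variation, uniformly in $N$. By compactness [8], a subsequence converges in $L^1_{\rm loc}(\Omega)$ to a function $U$.

Approximate $U\nabla\varphi$ in $L^1$ by continuous vector fields and apply (3.3). This shows that the second sum on the right of (3.4) is in fact $o(N^d)$. Lower semicontinuity of the variation then gives $\int\varphi\,|DU|\le C\int\varphi$. So we may take $U$ to be Lipschitz.

*Step 2: the convergence is locally uniform.* Suppose $v_N/N\to x\in\Omega$ and $X_{v_N}/N\to a$. We show that $U(x)\le a$, which needs proof only if $a<0$.

Allow steps from a white vertex along any edge, and from a black vertex along edges with $p_e\ge1/(4d)$. By (3.1), each step increases $X$ by at most $\log(8d)$. Let $A_k$ be the set reached from $v_N$ in at most $k$ steps, where $k\le\delta N$ and $\delta$ is small. On $A_k$ we have $X\le aN/2$. So by (3.2), the sum of $\rho_b$ over the black vertices of $A_k$ is $o(1)$. Conservation of flux gives
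$$\sum_{b\in A_k,\ w\notin A_k}j_{bw}-\sum_{w\in A_k,\ b\notin A_k}j_{bw}=-\sum_{v\in A_k}\chi_v\rho_v\ge-o(1).$$
An edge leaving $A_k$ along which no step is allowed contributes less than $-1/(4d)$ to the left side. Any other edge leaving $A_k$ contributes at most $1$. So steps are allowed along a fixed positive fraction of the boundary edges.

The isoperimetric inequality now gives $|A_{k+1}|\ge|A_k|+c|A_k|^{1-1/d}$, and hence $|A_k|\ge ck^d$. Thus $U_N\le a+C\delta+o(1)$ on a set of measure at least $c\delta^d$ within distance $2\delta$ of $x$. Convergence in $L^1_{\rm loc}$ and continuity of $U$ yield $U(x)\le a$.

The reverse inequality needs proof only if $a>-\varepsilon$. It follows in the same way, with the colours interchanged and the second half of (3.2) in place of the first.

*Step 3: the limit has no slope.* By Step 2, $U(0)=-\varepsilon$. By (ii), $U$ vanishes at some point of $\Omega$. A Lipschitz function has zero gradient almost everywhere on each level set. Hence there is a point of differentiability $x$ with
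$$-\varepsilon<U(x)<0,\qquad h:=\nabla U(x)\ne0.$$

Let $\eta>0$, and let $\Delta$ be a cube around $Nx$ of even side $s\sim\delta N$. Choose $\delta$ small, and then $N$ large. On $\Delta$ and its neighbours, $X/N$ then stays in a compact subset of $(-\varepsilon,0)$. So these vertices belong to $H$, and on them
$$|V(v)-V_0-h\cdot v|\le\eta s\tag{3.5}$$
for some number $V_0$.

By (3.2) and (i), with probability at least $1/2$ the matching is regular and has no monomer in $\Delta$. So there is a set $B$ of edges leaving $\Delta$ such that, in $H$,
$$Z^{\rm out}(B)\,\mathrm{pm}(B_{\rm in})\ge e^{-Cs^{d-1}}Z,\qquad\Phi_{B_{\rm in}}=o(s^d).$$
By (2.9), $\mathrm{pm}(B_{\rm in})\le e^{o(s^d)}D_s(0)$. Choose $A$ as in (2.8), for the vector $-h$. Then (2.10) gives
$$\langle B_{\rm out}\cup A\rangle_H\ge\frac{D_s(-h)}{D_s(0)}\exp\big(h\cdot\Phi_A-o(s^d)\big).$$

On the other hand, each of $A$ and $B_{\rm out}$ has $O(s^{d-1})$ vertices, equally many of each colour. Also $\Phi_{B_{\rm out}}=-\Phi_{B_{\rm in}}+O(s^{d-1})=o(s^d)$. So (2.3) and (3.5) give
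$$\langle B_{\rm out}\cup A\rangle_H\le\exp\big(h\cdot\Phi_A+C\eta s^d+o(s^d)\big).$$
Hence $s^{-d}\log(D_s(-h)/D_s(0))\le C\eta+o(1)$. For small $\eta$ this contradicts Lemma 2.7(c). □

### 3.3 A bound on the current

**Proposition 3.2.** *Fix $0<\varepsilon<1/2$ and $K\ge1$. For small $z$, the following holds on every $L$-torus with $z^{-1/2}\le L\le z^{-1}$. If $n$ is odd, $\ell$ is even, $N^2\le\ell<n$ and $n+\ell<L_1/2$, then*
$$\ell^2g(n+\ell)\le z^{-1-3\varepsilon}g(n-\ell)+z^K.\tag{3.6}$$

*Proof.* We first define the auxiliary field. For black $v\in\Lambda$ put
$$f^\pm(v)=c_r\,(r-|v_1\mp1|)_+,\qquad f=\min(f^+,f^-),$$
and let these functions vanish elsewhere. Choose $c_r$ so that $\sum f=1$; it has order $r^{-d-1}$. Then:

- $f$ is invariant under $\theta$, and $f^-=f^+\circ\theta$;
- $\sum f^+\le1+C/r$;
- $f^+-f^-\ge0$ on $R$, and $f^+-f^-\ge c_r$ at black vertices of $R\cap\Lambda$.

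Put $t_0=A_0N$ and $t_1=A_1N$. We choose $A_0$ large, then $A_1/A_0$ large, and then $\kappa$ large, all depending only on $d,\varepsilon,K$. Proposition 2.6(b) gives $(f,Gf)\le C/r$ for small $z$. So $\kappa$ can be chosen to ensure
$$t_1\le r/2,\qquad t_1^2\,(f,Gf)\le N.\tag{3.7}$$

Let $\mathcal U=\{u:n\le u_1<L_1/2\}$. For a self-avoiding path $P$ in $R$ from $\mathcal U$ to the black vertex $e_1$, put $\bar P=P\cup o\cup\theta P$. Define
$$W(t)=\frac z{Z_0}\sum_PZ_{tf}(\bar P).$$
Differentiating (2.4), with $S=\{o\}$, with respect to $y_{e_1}$ shows that
$$W(t)=\frac z{Z_0}\sum_{u\in\mathcal U}\chi_u\big(Z_{tf}(o,e_1,\theta u)-Z_{tf}(o,e_1,u)\big).\tag{3.8}$$
We shall also use the random variables
$$Q_j=\sum_{v:\,v_1=j}\chi_vm_v,\qquad Y=\sum_{j=n}^{L_1/2-1}(Q_{-j}-Q_j).$$

*Step 1: the current.* By (3.8), $W(0)=E[Y\,1_{\{oe_1\in M\}}]$. Let $I_j$ count the dimers between layers $j$ and $j+1$, each with the sign $\chi$ of its end in layer $j+1$. Then $Q_j=I_j-I_{j-1}$.

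Put $a(j)=E[Q_j1_{\{oe_1\in M\}}]$. By translation invariance, $a(j)$ equals $E[I_0Q_j]$ divided by the size of a layer. Also $E[I_0Q_{j+1}]=E[I_{-1}Q_j]$. Hence $a(j+1)-a(j)=z^2g(j)$ for $0<j<L_1$. By Lemma 2.5 it follows that
$$W(0)=z^2\sum_{j=n}^{L_1/2-1}\ \sum_{i=j}^{L_1-j-1}g(i)\ \ge\ \tfrac14z^2\ell^2g(n+\ell).\tag{3.9}$$

*Step 2: the gradient.* Let $0<t\le t_1$, use the weights $z+tf^+$, and put $q(j)=EQ_j$. These weights are symmetric about the layer $v_1=1$, so $q(-j)=q(j+2)$. Lemma 2.3(b) shows that $q(j)\le0$ on layers that miss $\Lambda$. The sum defining $EY$ telescopes, and Lemmas 2.3(b) and 2.5 give
$$EY\le|q(n)|+|q(n+1)|\le Czt\,g(n-\ell).$$

On the other hand, (2.4) with $S=\emptyset$ expresses $EY$ as a sum of nonnegative terms. Keep only the paths $P'$ that end at a black vertex of $\Lambda$. We have $f\le f^+$, and $Z_{tf^+}\le Ce^{\sigma t}Z_0$ by Lemma 2.3(c). Therefore
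$$e^{-\sigma t}\frac z{Z_0}\sum_{P'}Z_{tf}(P'\cup\theta P')\le Cr^{d+1}z\,g(n-\ell).\tag{3.10}$$

*Step 3: comparison for $t_0\le t\le t_1$.* Write $P=(v_0,\dots,v_k)$ and $v_{k+1}=o$. Complete a matching of $H=\Gamma\setminus\bar P$ by leaving $v_0$ uncovered and placing dimers along the rest of $\bar P$. This multiplies the weight by $z$.

Given $v_0$, the completed matching determines $P$: the partner of $\theta v_0$ is $\theta v_1$, the partner of $v_1$ is $v_2$, and so on until $o$ is reached. Thus the completion is injective for each $v_0$. We divide the paths into three classes, using conditions (i) and (ii) of Proposition 3.1 with the weights $z+tf$.

*Paths violating (i).* By injectivity, Lemma 2.8 and the bound $Z_{tf}\le e^{\sigma t}Z_0$, these contribute at most
$$|\Gamma|N^de^{-cN^{3/2}}\le z^{K+4}$$
to $e^{-\sigma t}W(t)$.

*Paths violating (ii).* Let $f'$ be the restriction of $f$ to $\{|v|>r/2\}$, so that $\sum f'\le1-c$. For such a path,
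$$Z_{tf}(\bar P)-Z_{tf'}(\bar P)\le\sum_{b\in H,\ |b|\le r/2}tf(b)Z_{tf}(\bar P\cup b)\le\frac tr\,Z_{tf}(\bar P).$$
So $Z_{tf}(\bar P)\le2Z_{tf'}(\bar P)$. By injectivity and Lemma 2.3(c), these paths contribute at most $2|\Gamma|e^{-c\sigma t}$. Since $\sigma\ge c$ and $|\Gamma|\le(2/z)^d$, this is at most $z^{K+4}$ when $A_0$ is large.

*The remaining paths.* By Proposition 3.1 and the symmetry of $H$, there is a white vertex $v_j$, with $1\le j\le k+1$ and $|v_j|<r$, that has a neighbour $b\in H$ satisfying
$$Z_{tf}(\bar P)\le z^{-\varepsilon}Z_{tf}(\bar P\cup b).$$
Put $P'=(v_0,\dots,v_{j-1})$. This is one of the paths in (3.10).

The part of $\bar P$ from $v_j$ to $\theta v_j$ has an odd number of vertices. Take a matching of $\Gamma\setminus(\bar P\cup b)$, add the dimer $bv_j$, and cover the rest of that part by consecutive dimers. The result is a matching of $\Gamma\setminus(P'\cup\theta P')$ with the same weight.

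Given $P'$, there are at most $2d$ choices for $v_j$. The new matching then determines $b$, and it determines the rest of $P$ as above. By (3.10), this class contributes at most $Cr^{d+1}z^{1-\varepsilon}g(n-\ell)$.

Adding the three contributions, we find that the entire function
$$\Psi(t)=(1+t/t_1)^3e^{-\sigma t}W(t)$$
satisfies, for small $z$,
$$|\Psi(t)|\le\Theta:=z^{1-3\varepsilon/2}g(n-\ell)+z^{K+3}\qquad(t_0\le t\le t_1).\tag{3.11}$$

*Step 4: removing the field.* On the circle $|t|=t_1$ we have $|1+t/t_1|\le\pi-|\arg t|$. So (3.7), (3.8) and Lemma 2.3(a),(c) give, on this circle,
$$|\Psi(t)|\le2z|\Gamma|(\pi/z)^3e^N\le z^{-d-5}.$$

Consider the disc $|t|<t_1$ slit along $[t_0,t_1]$. Let $\beta$ be the harmonic measure of the circle in this domain, seen from $0$. It depends only on $A_0/A_1$, and by Beurling's estimate it tends to $0$ with this ratio. Choose $A_1$ so that $\beta(K+d+8)\le\varepsilon$. Since $\log|\Psi|$ is subharmonic and $\Theta\ge z^{K+3}$,
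$$W(0)=\Psi(0)\le\Theta^{1-\beta}z^{-(d+5)\beta}\le z^{-\varepsilon}\Theta.$$
Together with (3.9), this proves (3.6). □

### 3.4 Summary and the main result

We now combine these estimates. Fix $0<\varepsilon'<1/6$, and apply Proposition 3.2 with $\varepsilon'$ and $K=d+3$. Let $\ell$ and $L_0$ be the least even integers above $z^{-1/2-2\varepsilon'}$ and $z^{-1/2-3\varepsilon'}$ respectively. On every $L_0$-torus,
$$g(n+\ell)\le z^{\varepsilon'}g(n-\ell)+z^K$$
for the values of $n$ allowed there.

Start from $g(1)\le1/z$ and iterate $k=\lceil(K+1)/\varepsilon'\rceil$ times. This is possible for small $z$, because then $1+2k\ell<L_0/2$. By Lemma 2.5,
$$g(L_1/2)\le g(1+2k\ell)\le3z^{d+3}.\tag{3.12}$$
Since $|\Gamma|\le(2/z)^d$, the hypothesis of Proposition 2.9 holds for small $z$. This leads to our main result.

**Theorem 3.3.** *Let $d\ge3$. There is $c=c(d)>0$, and for each $\varepsilon>0$ there is $\lambda_0=\lambda_0(d,\varepsilon)$, such that the following statements hold for all $\lambda\ge\lambda_0$.*

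*(a) Let $n\ge0$ and $F,F'\in L^2(\mu_\lambda)$. Suppose $F$ depends only on edges that meet $\{v_1\le0\}$, and $F'$ only on edges that meet $\{v_1>n\}$. Then*
$$|\mathrm{Cov}(F,F')|\le\exp\big(-n\lambda^{-1/4-\varepsilon}\big)\sqrt{\mathrm{Var}\,F\ \mathrm{Var}\,F'}.$$

*(b) $c\lambda^{1/4}\le\xi(\lambda)\le\lambda^{1/4+\varepsilon}$.*

*(c) There is an even $L_0\le\lambda^{1/4+\varepsilon}$ with the following property. Let $L=2^kL_0$ with $k\ge1$, and consider the configuration on the edges inside a cube with $(L/2)^d$ vertices. Its law on the cubic torus of side $L$ is within variational distance $Ce^{-L/(2L_0)}$ of its law under $\mu_\lambda$.*

*Proof.* Choose $\varepsilon'$ above so small that $L_0\le\lambda^{1/4+\varepsilon}$ for large $\lambda$.

(a) Consider the infinite cylinder whose cross-section has side $2^kL_0$. The sets of dimers between consecutive layers form a stationary reversible Markov chain with eigenvalues $\tau_j/\tau_0$. By Proposition 2.9, $|\tau_j/\tau_0|\le e^{-1/L_0}$ for $j\ge1$. Conditioning on the states at times $0$ and $n$ proves the inequality on the cylinder. Let $k\to\infty$ for local $F,F'$, and then approximate in $L^2$.

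(b) The upper bound follows from (a). For the lower bound, recall that $G$ decays exponentially at fixed $\lambda$, uniformly over tori. So (2.1), Lemma 2.5 and Proposition 2.6(c) pass to $\mathbf Z^d$.

Along the odd integers $g$ is log-convex, and $\limsup g(n)^{1/n}\le e^{-1/\xi}$. Hence $g(n+2)\le e^{-2/\xi}g(n)$ for every odd $n\ge1$. Also $g(n+1)\le g(n)$ for such $n$. Let $n_0$ be the largest even integer below the radius $cz^{-1/2}$ of Proposition 2.6(c). Then
$$\frac\sigma{2z}\le2d\sum_{n>n_0}g(n)\le4d\,e^{-n_0/\xi}\sum_{n\ge1}g(n)\le2d\,e^{-n_0/\xi}\,\frac\sigma z.$$
Thus $\xi\ge n_0/\log(4d)$.

(c) An event in $L/2$ consecutive layers is represented by a matrix that lies entrywise between $0$ and $T^{L/2}$. Its norm is therefore at most $\tau_0^{L/2}$. Separate the leading eigenvalue in the trace and use Proposition 2.9. This shows that doubling one side of an $L$-torus from $L$ to $2L$ changes the probability of the event by at most $Ce^{-L/(2L_0)}$. Double each side in turn, and sum the errors over the scales $L,2L,4L,\dots$. □

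**Corollary 3.4.** *For every $d\ge3$,*
$$\lim_{\lambda\to\infty}\frac{\log\xi(\lambda)}{\log\lambda}=\frac14.$$

### 3.5 Remarks

1. The improvement over $\lambda^{1/2}$ comes from the shape of the paths of disagreement, since their length really has that order. Indeed, take an edge $bw$, a matching of $\Gamma\setminus b$ and a matching of $\Gamma\setminus w$. Exchange them along the path from $w$, and add $bw$ to the first. This shows that $bw$ lies on a path of disagreement with probability $2\sigma^2$. There are on average $z\sigma(1-z\sigma)$ paths per vertex. So on a large torus their mean length is $2d\sigma/(z(1-z\sigma))$, which has order $\lambda^{1/2}$.

2. Theorem 3.3(c) shows how large a torus suffices for sampling from $\mu_\lambda$. For a window of side $n$ and error $\delta\le1/2$, a torus of side $O\big(n+\lambda^{1/4+\varepsilon}\log(1/\delta)\big)$ is enough. One can run the samplers of [3, 5, 6] on that torus. We do not claim a new bound on their mixing times.

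3. The theorem concerns $\mu_\lambda$ and periodic boundary conditions. It cannot hold uniformly under arbitrary pinnings, since these can leave a one-dimensional channel with correlation length of order $\lambda^{1/2}$.

4. We have not proved $\xi\le C\lambda^{1/4}$. The factor $\lambda^{o(1)}$ arises from Proposition 3.1 and from the interpolation in Step 4 of Proposition 3.2. Both use a box of side of order $\log\lambda$, and removing the factor seems to require a version of them on a box of bounded size.
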